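# Projected Manifold Filters on Tangent Bundles: from Frequency Preservation to Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector field on a closed connected $d$-dimensional submanifold of Euclidean space can be processed by applying one scalar manifold filter to each coordinate and projecting the result onto the tangent spaces. We ask when this operation respects the frequencies of the Connection Laplacian, as tangent bundle filters do. We prove that if one Matérn filter of order $s>d/2$ does so, then all filters do. This happens exactly when the manifold is an orthogonal product of Einstein submanifolds and its parallel transport is performed by ambient rigid motions. On a hypersurface of dimension at least two, one nonzero frequency-preserving filter with square-summable response forces a round sphere. We then consider linear denoising of a nonzero stationary field of finite energy in white noise. On every closed connected surface in $\mathbb R^3$, some tangent bundle filter with finitely many taps has strictly smaller error than all projected filters.

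## 1. Introduction

Vector fields on an embedded manifold can be filtered in two ways. Their ambient coordinates can be treated as scalar signals and passed to manifold filters [3]. Alternatively, the vectors can be diffused by the Connection Laplacian, which gives the tangent bundle filters of Battiloro, Wang, Riess, Di Lorenzo and Ribeiro [1]. Those authors compare the resulting networks by denoising a field on the 2-sphere, and they attribute the success of the second approach to "bundle-awareness".

For noise variance $\tau^2$, the errors in Table 1 of [1] are close to $2\tau^2$ and $3\tau^2$. These are the energies of the noise without and with its normal component. It is therefore natural to give the scalar baseline the tangent spaces, and to see what difference remains. A tangent bundle filter acts on each frequency separately, which leads to our question: *on which embedded manifolds does a scalar filter followed by tangential projection do the same?*

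**Related Works.** Architectures based on Connection Laplacians are developed further in [2, 4, 5], with attention to convergence, transferability and invariance. It is noted in [6] that coordinatewise diffusion does not reproduce vector diffusion on curved domains. The operators studied here are also the covariances of the projected Gaussian fields of [7], which are compared with intrinsic fields on the 2-sphere in [8]. To our knowledge, the embeddings on which the two constructions share a Fourier basis have not been determined.

In geometry, the closest results are Takahashi's theorem on immersions by eigenfunctions [9] and Ferus's classification of submanifolds with parallel second fundamental form [10]. The class found here neither contains the compact submanifolds of [10] nor is contained in them. The idea of extracting rigidity from the principal symbol of a commutator comes from [11], where balls are characterized through the Dirichlet-to-Neumann map. Our sufficiency proof uses the classical identification of the Hodge Laplacian of a symmetric space with a Casimir operator [12].

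**Contributions.** We answer the question for closed connected submanifolds of every dimension and codimension, and we show that one Matérn filter of order $s>d/2$ decides it (Theorem 1). The same proof settles the question for the Hodge Laplacian. For hypersurfaces with $d\ge2$, any one nonzero filter with square-summable response decides the question for the Connection Laplacian (Theorem 2). Finally, we determine the closed connected hypersurfaces with $d\geq2$ on which tangent bundle filters always win in linear denoising: all of them except the round spheres with $d\ge3$ (Theorem 3).

**Paper Outline.** Section 2 fixes notation and Section 3 defines projected manifold filters. Section 4 contains the classification, Section 5 treats hypersurfaces and denoising, and Section 6 concludes. The proofs are in the Appendix.

## 2. Preliminary Definitions

**Manifolds and Fundamental Forms.** Throughout, $\mathcal M\subset\mathbb R^p$ is a smooth, closed, connected, embedded submanifold of dimension $d\ge1$, with the induced metric and volume. We regard each tangent space $\mathcal T_x$ as a linear subspace of $\mathbb R^p$, and we identify bilinear forms with linear maps through the metric. The second fundamental form is $\mathrm{II}$. For $v,U,V\in\mathcal T_x$ and an orthonormal basis $\{e_j\}$, we set
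$$Q_v(U,V)=\langle \mathrm{II}(v,U),\mathrm{II}(v,V)\rangle,\qquad \mathrm{III}=\sum_j Q_{e_j}.$$
A manifold is *Einstein* if its Ricci tensor $\mathrm{Ric}$ is a constant multiple of the identity. This includes curves.

**Signals and Laplacians.** Let $\iota:\mathcal L^2(\mathcal{TM})\to\mathcal L^2(\mathcal M,\mathbb R^p)$ be the inclusion of tangent vector fields. Its adjoint $\iota^*$ is the pointwise tangential projection. We write $\Delta_0$ for the Laplace–Beltrami operator, $\Delta$ for the Connection Laplacian of the Levi-Civita connection, and $\Delta_H=\Delta-\mathrm{Ric}$ for the Hodge Laplacian. All three are negative semidefinite.

**Filters.** We describe filters by bounded real frequency responses. A *manifold filter* is an operator $h(-\Delta_0)$, and a *tangent bundle filter* is an operator $g(-\Delta)$. Responses of the form $\sum_{k=0}^{k_0}h_ke^{-k\lambda}$ give the finite impulse response (FIR) filters implemented in [1].

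A manifold filter has *finite energy* if it is Hilbert–Schmidt, i.e., if $h$ is square-summable over the eigenvalues counted with multiplicity. The *Matérn filter* of order $s$ has response $(\alpha+\lambda)^{-s}$ with $\alpha>0$. Its impulse response is $t^{s-1}e^{-\alpha t}/\Gamma(s)$.

## 3. Projected Manifold Filters

***Definition 1. (Projected Manifold Filter)*** The projected manifold filter with response $h$ is
$$\mathbf K_h=\iota^*\,h(-\Delta_0)\,\iota ,$$
where $h(-\Delta_0)$ acts on each of the $p$ coordinates.

Using the same filter on every coordinate is necessary if a $p\times p$ filter bank is to commute with all orthogonal changes of the ambient axes.

***Definition 2. (Frequency Preservation)*** The filter $\mathbf K_h$ is frequency-preserving if it maps every eigenspace of $\Delta$ into itself.

Since $\mathbf K_h$ is symmetric, this says that it is diagonal in some orthonormal eigenbasis of $\Delta$. Equivalently, $\mathbf K_h$ commutes with $\Delta$ on smooth fields.

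To describe $\mathbf K_h$ in the space domain, we introduce
$$D(x,y)=|x-y|^2,\qquad \Theta_{x,y}(U,V)=\langle U,V\rangle_{\mathbb R^p}\quad(U\in\mathcal T_x,\ V\in\mathcal T_y),$$
so that $\Theta=-\frac12d_xd_yD$. Near the diagonal we write $y=\exp_xv$, and we identify $\mathcal T_y$ with $\mathcal T_x$ by parallel transport.

***Proposition 1.*** The operator $\mathbf K_h$ preserves smooth fields and commutes with every rigid motion of $\mathbb R^p$ that preserves $\mathcal M$. Its distributional kernel is $\kappa\Theta$, where $\kappa$ is the kernel of $h(-\Delta_0)$. Moreover,
$$\Theta_{x,y}=I-\tfrac12Q_v+O(|v|^3).\tag{1}$$
For arbitrary $x,y$ and $U\in\mathcal T_x\cap\mathcal T_y$, the covariant derivatives in $x$ satisfy
$$(\nabla^x\Theta)(U,U)=0,\qquad(\Delta_x\Theta)(U,U)=-\mathrm{III}_x(U,U),\tag{2}$$
and the same holds in $y$.

***Proof.*** See Appendix A.1.

## 4. Frequency Preservation in Any Codimension

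***Definition 3. (Rigid Parallel Transport)*** The manifold $\mathcal M$ has rigid parallel transport if, for every piecewise smooth path from $x$ to $y$, some rigid motion of $\mathbb R^p$ preserves $\mathcal M$, sends $x$ to $y$, and acts on $\mathcal T_x$ as parallel transport along the path.

This is the geometric way of saying that $\mathcal M$ is an equivariantly embedded symmetric space. We call $\mathcal M$ an *orthogonal product* of $\mathcal M_1,\dots,\mathcal M_r$, with $r\ge1$, if these lie in mutually orthogonal subspaces and $\mathcal M$ is a translate of their product.

***Theorem 1.*** Fix $\alpha>0$ and $s>d/2$. The following are equivalent:

- **(a)** every projected manifold filter commutes with $\Delta$;
- **(b)** the projected Matérn filter with response $(\alpha+\lambda)^{-s}$ commutes with $\Delta$;
- **(c)** $\mathcal M$ has rigid parallel transport and is an orthogonal product of Einstein submanifolds.

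If $\Delta$ is replaced by $\Delta_H$, then (a) and (b) are both equivalent to rigid parallel transport alone.

***Proof.*** See Appendix A.2.

No homogeneity or analyticity is assumed in (b). The leading symbol of the commutator forces the curvature to be parallel, and the lower-order symbols then constrain every Taylor coefficient of the ambient distance.

**Examples.** An orbit of an orthogonal representation of a compact connected group has rigid parallel transport whenever the group and the stabilizer form a symmetric pair [14]. Hence (c) holds for round spheres and their products, orbits of tori, Grassmannians realized as projection matrices, and the matrix groups $SO(n)$ and $SU(n)$.

The group $U(n)\subset\mathbb C^{n\times n}$, with $n\ge2$, separates the two Laplacians. It has rigid parallel transport, and even parallel second fundamental form. However, the kernel of its nonzero Ricci tensor at $x$ is the line $\mathbb R\,ix$. These lines span the whole ambient space, so the product condition fails.

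**The Choice of Filter.** In (b), the Matérn filter cannot be replaced by an arbitrary nonzero filter of finite energy. Suppose that $\mathcal M$ is Einstein and that its coordinates $z_1,\dots,z_p$ are eigenfunctions with one common eigenvalue. By Bochner's formula, the fields $\nabla z_a$ lie in one eigenspace of $\Delta$. The projected averaging filter is a multiple of $\mathbf F\mapsto\sum_a\langle\mathbf F,\nabla z_a\rangle_{\mathcal L^2}\nabla z_a$, so it is frequency-preserving. Applying [9] to the isotropy irreducible Berger space $SO(5)/SO(3)$ gives such an orbit that is not locally symmetric.

## 5. Hypersurfaces and Denoising

In codimension one, every nonzero filter of finite energy detects the geometry.

***Theorem 2.*** Let $p=d+1$ and $d\ge2$, and let $h(-\Delta_0)$ be nonzero and of finite energy. Then $\mathbf K_h$ is frequency-preserving if and only if $\mathcal M$ is a round sphere.

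***Proof.*** See Appendix A.3.

Adding a constant to $h$ does not affect commutation, so Theorem 2 covers every FIR filter that is not a multiple of the identity. Thus the experiment in [1] takes place on the only closed connected surface in $\mathbb R^3$, up to similarity, on which these filters preserve frequencies.

**Denoising.** Let $\mathbf F$ be a zero-mean random field. We assume that it is *stationary*, meaning that its covariance is $\mathbf C=c(-\Delta)$ with $c\ge0$, and that $0<\operatorname{tr}\mathbf C<\infty$. We observe $\mathbf F$ in independent tangential white noise of variance $\tau^2>0$. The mean squared error of a bounded linear estimator $\mathbf T$ is
$$\mathcal R(\mathbf T)=\|(\mathbf T-I)\mathbf C^{1/2}\|_{HS}^2+\tau^2\|\mathbf T\|_{HS}^2 .$$

***Theorem 3.*** Let $p=d+1$ and $d\ge2$.

1. Suppose that $d=2$, or that $\mathcal M$ is not a round sphere. Then no nonzero manifold filter of finite energy projects to a tangent bundle filter. For every $\mathbf C$ and $\tau$ as above, some FIR tangent bundle filter $\mathbf T$ satisfies
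$$\mathcal R(\mathbf T)<\inf_h\mathcal R(\mathbf K_h),$$
where the infimum is over all bounded responses.
2. Suppose that $\mathcal M$ is a round sphere and $d\ge3$. Then every projected manifold filter is a tangent bundle filter. For every $\tau$, there is a $\mathbf C$ for which a projected manifold filter is optimal among all linear estimators.

***Proof.*** See Appendix A.4.

The inequality persists against the unprojected baseline in ambient white noise. Indeed, projecting the output cannot increase the error, and the normal part of the noise only adds independent variance.

## 6. Conclusions

We classified the closed connected submanifolds on which projected manifold filters preserve the frequencies of the Connection Laplacian or of the Hodge Laplacian. We also showed that, for stationary fields on closed connected surfaces in $\mathbb R^3$, tangent bundle filters keep a strict denoising advantage after the scalar baseline is given the tangent spaces. These results concern linear filters in the continuum. They do not cover nonlinear networks or filter banks that mix the ambient coordinates. We leave open whether the single heat filter $e^{\Delta_0}$ can replace the Matérn filter in Theorem 1 in higher codimension.

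## A. Appendix

### A.1. Proof of Proposition 1

The operator $h(-\Delta_0)$ is bounded on every Sobolev space, and it commutes with isometries and with constant matrices. This gives the first two assertions. The kernel formula follows from $\langle\mathbf G,\mathbf K_h\mathbf F\rangle=\iint\kappa(x,y)\langle\mathbf G(x),\mathbf F(y)\rangle$.

If $V(t)$ is parallel along $\gamma(t)=\exp_x(tv)$, then $V'=\mathrm{II}(\dot\gamma,V)$. For $U\in\mathcal T_x$, we get $\langle U,V'(0)\rangle=0$, and the Weingarten equation gives $\langle U,V''(0)\rangle=-Q_v(U,V)$. This proves (1).

Finally, $(\nabla^x_w\Theta)(U,V)=\langle\mathrm{II}_x(w,U),V\rangle$. Differentiating again and tracing, we obtain
$$(\Delta_x\Theta)(U,V)=\Big\langle\sum_j(\nabla_{e_j}\mathrm{II})_x(e_j,U)-\mathrm{III}_xU,\ V\Big\rangle .$$
When $V=U$ is tangent at $x$, the normal terms vanish, which proves (2). ∎

### A.2. Proof of Theorem 1

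Let $L$ be either $\Delta$ or $\Delta_H$. We use three standard facts about classical pseudodifferential operators. Here "order $r$" means order at most $r$, and kernels defined only near the diagonal are cut off there.

**(P1)** Let $\kappa$ be the kernel of a scalar operator of order $r$ with principal symbol $f$. Let $\Psi=\Psi_k(x;v)+O(|v|^{k+1})$ be smooth and matrix-valued, with $\Psi_k$ homogeneous of degree $k$ in $v$. Then $\kappa\Psi$ is the kernel of an operator of order $r-k$ with principal symbol $\Psi_k(x;-i\partial_\xi)f$. This follows by integration by parts in $\xi$.

**(P2)** If $P$ has order $r$ and principal symbol $\sigma$, then $[L,P]$ has order $r+1$ and principal symbol $2i\nabla_\xi\sigma$. Here $\nabla_\xi\sigma$ is the covariant derivative of $\sigma(\gamma,\dot\gamma)$ along the geodesic with initial velocity $\xi$. This is the composition formula at the center of normal coordinates, in a radially parallel frame.

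**(P3)** The operator $(\alpha-L)^{-s}$ is classical [15]. Integrating the heat expansion [16, Ch. 2] against $t^{s-1}e^{-\alpha t}/\Gamma(s)$ expands its kernel as $\sum_{j\ge0}\kappa_ju_j$, with increasingly smooth remainders. The scalar kernel $\kappa_j$ depends only on geodesic distance, and it has principal symbol $\frac{\Gamma(s+j)}{\Gamma(s)}|\xi|^{-2s-2j}$. The heat coefficients $u_j$ are smooth and locally determined by the metric. The same expansion holds for $\Delta_0$, with coefficients $u_j^0$. Under parallel identification, $u_0=u_0^0I$ and $u_0^0(x,x)=1$. On the diagonal, $u_1^0I-u_1$ equals $0$ for $L=\Delta$ and $\mathrm{Ric}$ for $L=\Delta_H$.

The implication (a)⇒(b) is trivial. In Steps 1–3 we assume that the projected Matérn filter $\mathbf K$, with kernel $\kappa\Theta$, commutes with $L$.

**Step 1: the curvature is parallel.** Set $\mu=2s+2>d+2$. Let $S=\mathrm{III}$ if $L=\Delta$, and let $S=\mathrm{III}-\mathrm{Ric}$ if $L=\Delta_H$. The kernel of $\mathbf K-(\alpha-L)^{-s}$ has the expansion $\sum_j\kappa_j(u_j^0\Theta-u_j)$. By (1), (P1) and (P3), this operator has order $-2s-2$ and principal symbol
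$$s|\xi|^{-2s-4}\big(\mu Q_\xi-|\xi|^2S\big).$$
It commutes with $L$, so (P2) gives
$$(\nabla_vQ)_v=|v|^2B_v,\qquad B_v:=\mu^{-1}\nabla_vS.\tag{3}$$

We show that $B=0$. Define
$$\Xi(a,b,c;U,V)=\langle(\nabla_a\mathrm{II})(b,c),\mathrm{II}(U,V)\rangle,$$
which is symmetric in $a,b,c$ by the Codazzi equation. Let $N(a,b,c;U,V)$ be the symmetric polarization in $v$ of $(\nabla_vQ)_v(U,V)$. Then $3N(a,b,c;U,V)$ is the sum of the six values of $\Xi$ obtained by exchanging one of $a,b,c$ with one of $U,V$.

Evaluate these tensors on the five vectors $v,e,e,U,U$, using a subscript to name the two vectors in the last slots. We obtain
$$\begin{aligned}
3N_{UU}&=2\Xi_{vU}+4\Xi_{eU},\\
3N_{ee}&=2\Xi_{ve}+4\Xi_{eU},\\
3N_{eU}&=\Xi_{UU}+\Xi_{ee}+2\Xi_{eU}+\Xi_{vU}+\Xi_{ve},\\
3N_{ve}&=\Xi_{ve}+2\Xi_{vU}+\Xi_{ee}+2\Xi_{eU},\\
3N_{vU}&=\Xi_{vU}+2\Xi_{ve}+\Xi_{UU}+2\Xi_{eU}.
\end{aligned}$$
Consequently,
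$$2\Xi_{eU}=N_{UU}+N_{ee}+N_{eU}-N_{ve}-N_{vU},\tag{4}$$
$$4\Xi_{eU}-\Xi_{UU}-\Xi_{ee}=\tfrac52(N_{UU}+N_{ee})-2N_{eU}-N_{ve}-N_{vU}.\tag{5}$$

Now sum over $e$ in an orthonormal basis. The left side of (4) becomes $(\nabla_v\mathrm{III})(U,U)$. By the Gauss equation, the left side of (5) becomes $(\nabla_v(\mathrm{III}-\mathrm{Ric}))(U,U)$.

For the right sides, (3) gives $3N(a,b,c;\cdot,\cdot)=\langle a,b\rangle B_c+\langle a,c\rangle B_b+\langle b,c\rangle B_a$. With $\eta(v)=\operatorname{tr}B_v$ and $\delta(v)=\sum_eB_e(e,v)$, it follows that
$$\begin{aligned}
\textstyle3\sum_eN_{UU}&=(d+2)B_v(U,U),\\
\textstyle3\sum_eN_{ee}&=2\langle v,U\rangle\eta(U)+|U|^2\eta(v),\\
\textstyle3\sum_eN_{eU}&=\langle v,U\rangle\delta(U)+B_U(v,U)+B_v(U,U),\\
\textstyle3\sum_eN_{ve}&=|U|^2\delta(v)+2B_U(v,U),\\
\textstyle3\sum_eN_{vU}&=(d+2)B_U(v,U).
\end{aligned}$$
Using (4) for $\Delta$ and (5) for $\Delta_H$, we arrive at
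$$3\mu B_v(U,U)=c_1B_v(U,U)-c_2B_U(v,U)+|U|^2\phi(v)+\langle v,U\rangle\psi(U),\tag{6}$$
with the following coefficients.

| $L$ | $c_1$ | $c_2$ | $\phi$ | $\psi$ |
|---|---|---|---|---|
| $\Delta$ | $d+3$ | $d+3$ | $\eta-\delta$ | $2\eta+\delta$ |
| $\Delta_H$ | $\frac52d+3$ | $d+6$ | $\frac52\eta-\delta$ | $5\eta-2\delta$ |

Polarizing (6) in $U$ and taking its two traces gives
$$3\mu\eta=c_1\eta-c_2\delta+d\,\phi+\psi,\qquad 3\mu\delta=c_1\delta-\tfrac{c_2}2(\eta+\delta)+\phi+\tfrac{d+1}2\psi .$$
A nonzero solution $(\eta,\delta)$ requires $3\mu$ to be an eigenvalue of, respectively,
$$\begin{pmatrix}2d+5&-2d-2\\ \frac{d+1}2&d+1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}5d+8&-2d-8\\2d+2&d-2\end{pmatrix}.$$
These conditions read $3\mu(\mu-d-2)+(d+1)(d+2)=0$ and $(\mu-d)(\mu-d-2)=0$. Both fail for $\mu>d+2$, so $\eta=\delta=0$.

In both cases $c_1-c_2<c_1+c_2/2\le3(d+2)<3\mu$. Setting $U=v$ in (6) therefore gives $B_v(v,v)=0$, whose polarization is $B_U(v,U)=-\frac12B_v(U,U)$. Substituting this into (6) gives $B=0$.

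Thus $N=0$, and (4) shows that $|\mathrm{II}(e,U)|^2$ is invariant under parallel transport for all $e,U$. Since $\mathrm{II}(e+U,e-U)=\mathrm{II}(e,e)-\mathrm{II}(U,U)$, so is $\langle\mathrm{II}(e,e),\mathrm{II}(U,U)\rangle$. By the Gauss equation, the curvature tensor is parallel.

The universal cover $\widetilde{\mathcal M}$ is therefore a symmetric space, and parallel transport along any path in it is the differential of an isometry [14]. We call these isometries *transports*. They act transitively. They also preserve every parallel tensor field, because such a field is determined by its value at one point.

**Step 2: the Taylor coefficients of the ambient distance are parallel.** We first prove an algebraic statement. The symbols $\partial$, $\partial^2$ and $\partial\cdot\partial$ denote the Euclidean gradient, Hessian and Laplacian.

***Lemma 1.*** Let $s>d/2$, and let $E_1,\dots,E_d$ be homogeneous polynomials of degree $m\ge3$ on $\mathbb R^d$. If $\sum_j\xi_j\,(\partial^2E_j)(\partial_\xi)|\xi|^{-2s}=0$ for all $\xi\ne0$, then every $E_j$ is zero.

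***Proof.*** Set $f=|\xi|^{-2s}$, $a=d-2s<0$, $E=(E_1,\dots,E_d)$ and $\beta=\sum_j\partial_jE_j$. Choose a radial function $\varphi$ on $\mathbb R^d\setminus\{0\}$ with $\partial_j\varphi=\xi_jf$, so that $\partial\cdot\partial\varphi=af$. Every polynomial $P$ satisfies
$$\xi_jP(\partial)f=P(\partial)(\xi_jf)-(\partial_jP)(\partial)f.$$
The hypothesis thus becomes $W(\partial)\varphi=0$, and hence $W(\partial)f=0$, where
$$W(v)=a\sum_jv_j\partial^2E_j-|v|^2\partial^2\beta .$$

No nonzero homogeneous polynomial annihilates $f$. To see this, decompose it into terms $|v|^{2k}Y_\ell$, with $Y_\ell$ harmonic of distinct degrees $\ell$, and use
$$\partial\cdot\partial|\xi|^{-q}=q(q+2-d)|\xi|^{-q-2},$$
$$Y_\ell(\partial)|\xi|^{-q}=(-1)^\ell q(q+2)\cdots(q+2\ell-2)\,Y_\ell(\xi)|\xi|^{-q-2\ell}.$$
All the constants are nonzero for $q>d$. Therefore $W=0$.

Let $\omega=\sum_jv_jE_j$. Contracting $W=0$ once and twice with $v$, and using Euler's identity, we get
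$$a(m-1)(\partial\omega-E)=(m-2)|v|^2\partial\beta,\qquad am\,\omega=(m-2)|v|^2\beta .$$
Eliminating $\omega$ gives
$$\frac{am(m-1)}{m-2}\,E=2(m-1)\beta v-|v|^2\partial\beta.\tag{7}$$
Its divergence is
$$\frac{am(m-1)}{m-2}\,\beta=\big[2(m-1)(m+d-2)-|v|^2\,\partial\cdot\partial\big]\beta .$$
On homogeneous polynomials of degree $m-1$, the eigenvalues of $|v|^2\,\partial\cdot\partial$ are $(m-1)(m+d-3)-\ell(\ell+d-2)$. The operator in brackets therefore has only positive eigenvalues, while the constant on the left is negative. Hence $\beta=0$, and (7) gives $E=0$. ∎

Write the Taylor series $D(x,\exp_xv)\sim\sum_{m\ge2}D_m(x;v)$, where $D_m$ is a symmetric tensor field of degree $m$. The tensor $D_2=|v|^2$ is parallel. Let $m\ge3$, and assume that $D_2,\dots,D_{m-1}$ are parallel. Near the diagonal, set
$$\Theta_0=-\tfrac12d_xd_y\sum_{k<m}D_k(x;\exp_x^{-1}y).$$
Then $\Theta-\Theta_0=\frac12\partial_v^2D_m+O(|v|^{m-1})$. Let $\mathbf K_0$ have kernel $\kappa\Theta_0$. By (P1), the operator $\mathbf K_1=\mathbf K-\mathbf K_0$ has order $r=-2s-m+2$ and principal symbol
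$$\sigma=\tfrac12(\partial_v^2D_m)(x;-i\partial_\xi)|\xi|^{-2s}.$$

Since $[L,\mathbf K_0]=-[L,\mathbf K_1]$, this commutator has order $r+1$ and principal symbol $-2i\nabla_\xi\sigma$. Transports, viewed as local isometries of $\mathcal M$, preserve $L$ and $\Theta_0$. By (P3), they preserve $\kappa$ modulo smooth kernels. They therefore preserve the principal symbol of $[L,\mathbf K_0]$, so $\nabla_\xi\sigma$ is invariant under parallel transport.

It follows that, in a parallel frame along a complete unit-speed geodesic, $\sigma(\gamma(t),\dot\gamma(t))$ is an affine function of $t$. It is bounded because $\mathcal M$ is compact, so $\nabla_\xi\sigma=0$. Lemma 1, applied to $E_j=\nabla_{e_j}D_m$, gives $\nabla D_m=0$. By induction, every $D_m$ is parallel.

**Step 3: parallel transport is rigid.** Let $z$ be the position vector, and lift $z$ and $D$ to $\widetilde{\mathcal M}$. By Step 2, for every transport $g$ the function $D(gx,gy)-D(x,y)$ vanishes to infinite order on the diagonal. In particular, for $j,k\ge1$ the functions
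$$\langle\Delta_0^jz,\Delta_0^kz\rangle=-\tfrac12\,\Delta_{0,x}^j\Delta_{0,y}^kD\big|_{x=y}$$
are invariant under transports, hence constant.

The vectors $\Delta_0z,\dots,\Delta_0^{p+1}z\in\mathbb R^p$ satisfy a nontrivial linear relation at one point. Their Gram matrix is constant, so the same relation holds everywhere. Thus $z$ is a finite sum of eigenfunctions of $\Delta_0$ on $\mathcal M$. The metric of a symmetric space is real analytic, so by elliptic regularity $z$ and $D$ are real analytic.

It follows that $D(gx,gy)=D(x,y)$ for all $x,y$. Hence $z(x)\mapsto z(gx)$ is a well-defined bijection of $\mathcal M$ that preserves Euclidean distances, and it extends to a rigid motion. This proves that $\mathcal M$ has rigid parallel transport.

**Step 4: rigid parallel transport implies commutation with $\Delta_H$.** Assume now only that $\mathcal M$ has rigid parallel transport. Isometries preserve curvature, so $\widetilde{\mathcal M}$ is again symmetric.

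Let $\mathfrak m_x$ be the space of Killing fields $Y$ on $\widetilde{\mathcal M}$ with $\nabla Y(x)=0$. The flow of such a field performs parallel transport along a geodesic through $x$ [14]. An isometry is determined by its value and differential at one point, so this flow covers the rigid motions of Definition 3. Therefore $Y$ descends to $\mathcal M$. By Proposition 1, every $\mathbf K_h$ commutes with the Lie derivative $\mathscr L_Y$. The same then holds for all $Y$ in $\mathfrak g=\mathfrak m_x\oplus[\mathfrak m_x,\mathfrak m_x]$.

The isometry group of $\mathcal M$ is compact, so $\widetilde{\mathcal M}$ has no factor of noncompact type. Hence $\mathfrak g$ has an invariant inner product that induces the metric. For an orthonormal basis $\{Y_a\}$ of $\mathfrak g$, the Casimir identity [12] states that
$$\sum_a\mathscr L_{Y_a}^2=\Delta_H .$$
For completeness, a basis adapted to the above decomposition at any point shows that the left side equals $\Delta_0$ on functions, and equals $\Delta$ plus an endomorphism on vector fields. It commutes with the gradient, so Bochner's formula identifies the endomorphism as $-\mathrm{Ric}$.

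Every $\mathbf K_h$ thus commutes with $\Delta_H$. Together with Steps 1–3, this proves the theorem for $\Delta_H$.

**Step 5: the product condition.** Assume (b) for $\Delta$. By Steps 1–4, $\mathbf K$ also commutes with $\mathrm{Ric}=\Delta-\Delta_H$. The Matérn kernel $\kappa$ is a positive mixture of heat kernels, so it is strictly positive. Therefore
$$\langle\mathrm{Ric}_xU,V\rangle=\langle U,\mathrm{Ric}_yV\rangle\qquad\text{for all }x,y\text{ and }U\in\mathcal T_x,\ V\in\mathcal T_y .$$
The eigenbundles of the parallel tensor $\mathrm{Ric}$ consequently span mutually orthogonal subspaces of $\mathbb R^p$. Let $\pi_1,\dots,\pi_r$ be the orthogonal projections onto these subspaces.

By the de Rham theorem, the eigenbundles split $\widetilde{\mathcal M}$ as a product of Einstein factors, and $\pi_az$ depends only on the $a$-th factor. Thus $\mathcal M$ is a translate of $\prod_a\pi_a(\mathcal M)$. Each $\pi_a(\mathcal M)$ is a translate of a level set of the constant-rank map $(I-\pi_a)|_{\mathcal M}$. It is therefore an embedded submanifold, locally isometric to the $a$-th factor. This proves (c).

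Conversely, assume (c), and let $\rho_a$ be the Einstein constants of the factors. Then $\mathrm{Ric}$ is the restriction to the tangent spaces of the constant symmetric matrix $\sum_a\rho_a\pi_a$, where $\pi_a$ projects onto the subspace containing the $a$-th factor. This matrix commutes with the tangential projection and with $h(-\Delta_0)$. Hence $\mathbf K_h$ commutes with $\mathrm{Ric}$, and Step 4 gives (a). ∎

### A.3. Proof of Theorem 2

Round spheres satisfy (c) of Theorem 1. For the converse, assume that $\mathbf K_h$ commutes with $\Delta$. The kernel $\kappa$ is now a nonzero element of $\mathcal L^2(\mathcal M\times\mathcal M)$. Let $\nu$ be a unit normal and $A$ the shape operator, so that $\mathrm{III}=A^2$.

**Eliminating the filter.** As distributions, $(\Delta_{0,x}-\Delta_{0,y})\kappa=0$ and $(\Delta_x-\Delta_y)(\kappa\Theta)=0$. The Leibniz rule gives
$$\kappa\,(\Delta_x-\Delta_y)\Theta+2\nabla^x_{\nabla_x\kappa}\Theta-2\nabla^y_{\nabla_y\kappa}\Theta=0 .$$
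Over the open set $\{\nu_x\ne\pm\nu_y\}$, the spaces $\mathcal T_x\cap\mathcal T_y$ form a smooth bundle of rank $d-1\ge1$. Evaluate the last identity on $(U,U)$, where $U$ is a smooth local section of this bundle. By (2), the derivatives of $\kappa$ disappear, and we obtain
$$\kappa\,\Phi=0\quad\text{a.e.},\qquad\Phi(x,y):=(\mathrm{III}_x-\mathrm{III}_y)\big|_{\mathcal T_x\cap\mathcal T_y}.\tag{8}$$

**A pointwise condition.** Let $\Omega$ be the open set where $A$ is definite. It contains a point of $\mathcal M$ farthest from the origin, so it is nonempty. We claim that on $\Omega$,
$$(\nabla_w\mathrm{III})(U,U)=0\qquad\text{whenever }\langle w,AU\rangle=0.\tag{9}$$
This is equivalent to the vanishing of the polynomial map $U\mapsto(\nabla\mathrm{III})(U,U)\wedge AU$. By continuity, it suffices to prove it at one point of each nonempty open set $O\subset\Omega$.

Eigenfunctions of $\Delta_0$ cannot vanish on an open set, so $\{\kappa\ne0\}$ has positive measure in $O\times\mathcal M$. The set $\{\nu_x=\pm\nu_y\}$ is null there, because the Gauss map is a local diffeomorphism on $\Omega$. Moreover, the derivative of a smooth section vanishes almost everywhere on its zero set. By (8) and Fubini's theorem, there are a point $x\in O$ and a set $Z\subset\mathcal M$ of positive measure such that $\nu_x\ne\pm\nu_y$ and $\Phi$ vanishes with its first derivative at $(x,y)$, for all $y\in Z$.

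Fix $y\in Z$ and $0\neq U\in\mathcal T_x\cap\mathcal T_y$. Near $x$, the set $\{x':\langle\nu_{x'},U\rangle=0\}$ is a smooth hypersurface of $\mathcal M$, with tangent space $(A_xU)^\perp$ at $x$. Along it, the constant vector $U$ is tangent to $\mathcal M$ and parallel. Differentiating $\Phi(x',y)(U,U)$ along this hypersurface proves (9) for this $U$.

It remains to show that the hyperplanes $\mathcal T_x\cap\mathcal T_y\subset\mathcal T_x$, for $y\in Z$, are infinitely many, since a polynomial vanishing on all of them is then zero. Otherwise, some $U\ne0$ lies in $\mathcal T_x\cap\mathcal T_y$ for all $y$ in a subset of $Z$ of positive measure. The function $y\mapsto\langle\nu_y,U\rangle$ vanishes on that subset, so its derivative vanishes at one of its points. There $A_yU=0$, while $\Phi=0$ gives $|A_yU|=|A_xU|\ne0$. This contradiction proves (9).

**Conclusion.** The tensor $C(w,U,V)=\langle(\nabla_wA)U,V\rangle$ is totally symmetric by the Codazzi equation. Condition (9) says that $C(w,U,AU)=0$ whenever $w\perp AU$. At a point of $\Omega$, choose an orthonormal basis with $Ae_i=k_ie_i$. The $k_i$ are nonzero and have the same sign. We make three choices in turn.

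- For $U=e_i$ and $w=e_l$ with $l\ne i$, we get $C_{iil}=0$.
- For $U=e_i+e_j$ and $w=e_l$ with $i,j,l$ distinct, we get $(k_i+k_j)C_{ijl}=0$.
- For $U=e_i+te_j$ and $w=tk_je_i-k_ie_j$ with $i\ne j$, we get $k_ik_j(tC_{iii}-t^2C_{jjj})=0$ for all $t$.

Hence $\nabla A=0$ on $\Omega$. The principal curvatures are then constant on each component of $\Omega$, so each component is closed, and $\Omega=\mathcal M$. A parallel endomorphism commutes with the curvature operators, which by the Gauss equation gives $k_ik_j(k_i-k_j)=0$. Thus $\mathcal M$ is totally umbilical, and it is a round sphere. ∎

### A.4. Proof of Theorem 3

**Part 1.** Suppose that $\mathbf K_h=g(-\Delta)$, with $h(-\Delta_0)$ nonzero and of finite energy. By Theorem 2, $\mathcal M$ is a round sphere, so $d=2$. The quarter turn $JU=\nu\times U$ is parallel, and it therefore commutes with $g(-\Delta)$. Hence, almost everywhere,
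$$\kappa(x,y)\big(\langle J_xU,J_yV\rangle-\langle U,V\rangle\big)=0\qquad(U\in\mathcal T_x,\ V\in\mathcal T_y).$$
For a unit vector $U=V\in\mathcal T_x\cap\mathcal T_y$, the bracket equals $\langle\nu_x,\nu_y\rangle-1$. This is nonzero off the diagonal, so $\kappa=0$, a contradiction.

We turn to the error. The Wiener filter $\mathbf T_*=\mathbf C(\mathbf C+\tau^2)^{-1}$ is a nonzero Hilbert–Schmidt tangent bundle filter. For Hilbert–Schmidt $\mathbf T$, completing the square gives
$$\mathcal R(\mathbf T)-\mathcal R(\mathbf T_*)=\|(\mathbf T-\mathbf T_*)(\mathbf C+\tau^2)^{1/2}\|_{HS}^2\ge\tau^2\|\mathbf T-\mathbf T_*\|_{HS}^2.\tag{10}$$
For all other $\mathbf T$, the error is infinite.

On a hypersurface, $|\Theta_{x,y}|^2=d-1+\langle\nu_x,\nu_y\rangle^2\in[d-1,d]$. Since $\kappa=\langle\kappa\Theta,\Theta\rangle/|\Theta|^2$, the operator $\mathbf K_h$ is Hilbert–Schmidt exactly when $h(-\Delta_0)$ is, and the two norms are equivalent. The Hilbert–Schmidt projected filters therefore form a closed subspace. We have just shown that it does not contain $\mathbf T_*$, so (10) gives $\inf_h\mathcal R(\mathbf K_h)>\mathcal R(\mathbf T_*)$.

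Finally, $\mathbf T_*$ is a Hilbert–Schmidt limit of its spectral truncations. Each truncation equals $q(e^\Delta)e^\Delta$ for some continuous function $q$ on $[0,1]$. Since $e^\Delta$ is Hilbert–Schmidt, uniform polynomial approximation of $q$ yields FIR filters converging to $\mathbf T_*$ in Hilbert–Schmidt norm. By the equality in (10), their errors converge to $\mathcal R(\mathbf T_*)$.

**Part 2.** By scaling, we may take the unit sphere. By [12, 13], $\mathcal L^2(\mathcal{TM})$ is the orthogonal sum of two families of irreducible $O(d+1)$-modules, each indexed by $k\ge1$:

- gradient fields, on which $-\Delta$ equals $k(k+d-1)-(d-1)$;
- divergence-free fields, on which $-\Delta$ equals $k(k+d-1)-1$.

For $d=3$, each module of the second family consists of two inequivalent $SO(4)$-modules exchanged by reflections.

An eigenvalue common to the two families would require $(k-l)(k+l+d-1)=d-2$, which is impossible for $d\ge3$. Each eigenspace of $\Delta$ is therefore irreducible. The symmetric operator $\mathbf K_h$ preserves it by Theorem 1 and commutes with $O(d+1)$, so it acts on it as a scalar. Hence $\mathbf K_h$ is a tangent bundle filter.

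For $h(\lambda)=\frac12e^{-\lambda}$, the operator $\mathbf K_h$ is nonzero and of trace class, with $0\le\mathbf K_h\le\frac12$. The covariance $\mathbf C=\tau^2\mathbf K_h(I-\mathbf K_h)^{-1}$ is then admissible, and its Wiener filter is $\mathbf K_h$. By (10), this filter is optimal. ∎
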